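# Exact almost sure bounds for estimating a regression function and its derivatives, and the price of adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately any estimator can recover a regression function, or one of its derivatives, at an interior point in the almost sure sense. The errors are independent, identically distributed and centered, with variance at most a known $\sigma^2$. On a Hölder class we obtain the optimal rate and the exact constant. The rate carries a single logarithm for the equispaced design driven by one error sequence, and an iterated logarithm for an equidistributed sequential design. When the local Hölder constant and the non-integer Hölder exponent are unknown, the rates do not change, and adaptation costs a fixed factor in the sample size. The critical factor is $4$ for the equispaced design. For the sequential design it is $1+\dim_P B$, where $\dim_P B$ is the packing dimension of the $\sigma$-compact set $B$ of possible exponents. It thus equals $1$ for a countable set and $2$ for an interval. The lower bounds hold already for Gaussian errors.

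**Keywords.** Fixed-design regression; derivative estimation; almost sure convergence; adaptive estimation; optimal recovery; packing dimension.

## 1. Introduction

Valvometry records the gap between the valves of a mollusc, and the speed at which this gap changes serves as an indicator of water quality. Statistically, this speed is the derivative of a regression function observed with noise. Bercu, Capderou and Durrieu [2] estimate it by a kernel method on an equispaced grid, after treating sequential data in [1]. They aim at an almost sure guarantee that requires only a finite error variance, and they seek it in a law of the iterated logarithm of Hall [14].

This raises a question that concerns no particular kernel: which almost sure error bounds can an estimator satisfy at all? We answer it, with exact constants, for known and for unknown Hölder smoothness. One consequence is that no estimator has the iterated logarithm rate over a Hölder class in the model of [2].

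The almost sure behavior of specific estimators is well documented. See [14] for iterated logarithm laws, [17] for the single logarithm law of moving sums, and [10] for bounds that are uniform in the bandwidth. Lower bounds of iterated logarithm type are known in parametric sequential problems [11, 13]. For Hölder classes and a given sample size, exact constants are known for the uniform norm [9, 16] and for testing [20], and they are expressed through optimal recovery.

Pointwise adaptation under moment losses costs a power of $\log n$ [3, 18], with exact constants in [19, 21]. Other criteria can behave differently, as shown in [6] for probabilistic error and in [4] for a fixed function. We know of no earlier exact almost sure minimax constant, adaptive or not, for this problem.

The almost sure problem has two features of its own. The function stays fixed while $n$ grows, so an estimator can learn from its past behavior. Also, estimates at different times share their errors, so they may coordinate their mistakes. We handle the first feature by a recurrence argument for the rescalings of the function, and the second by an inequality for simultaneous Gaussian shifts.

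Several other ingredients are borrowed. Multiscale constraints appear in [12], priority for smoother classes in [18], pairwise comparison of classes in [5], and truncation under a variance assumption in [7]. Baire's theorem is applied to almost sure testing in [8]. Summing over the time of a first mistake is a device of sequential analysis, and packing dimension has a similar role for limsup random fractals [15].

Section 2 introduces the model and the estimator, Section 3 states the theorems, and Section 4 gives examples and limitations. Appendices A, B and C contain the proofs.

## 2. Estimation of the velocity and of other derivatives

Fix $x\in(0,1)$ and an integer $\nu\ge0$, and write $\theta(f)=f^{(\nu)}(x)$. The velocity corresponds to $\nu=1$. At time $n$ we observe
$$
Y_{n,k}=f(t_{n,k})+\varepsilon_k,\qquad 1\le k\le n. \tag{1}
$$
We consider two designs.

**(R)** The regular design of [2], with $t_{n,k}=k/n$.

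**(S)** A sequential design, with $t_{n,k}=t_k$ for a fixed sequence $(t_k)$ in $[0,1]$.

An estimator is a sequence $(\widehat\theta_n)$, where $\widehat\theta_n$ is a universally measurable function of $Y_{n,1},\dots,Y_{n,n}$.

For $\beta>\nu$, put
$$
m=\lceil\beta\rceil-1,\qquad \gamma=\beta-m,\qquad \rho=\frac{2(\beta-\nu)}{2\beta+1},\qquad
[g]_{\beta,I}=\sup_{s\ne t\in I}\frac{|g^{(m)}(s)-g^{(m)}(t)|}{|s-t|^\gamma}.
$$
We omit $I$ when it is the whole domain of $g$. For $c=(\beta,L)$ with $L>0$, the class $\Sigma(c)$ consists of the functions $f$ such that $[f]_{\beta,I}\le L$ on some neighborhood $I$ of $x$.

The optimal recovery constant is
$$
A_\beta=\sup\big\{G^{(\nu)}(0):\ G:\mathbb R\to\mathbb R,\ [G]_\beta\le1,\ \|G\|_2\le1\big\}.
$$
By scaling,
$$
|G^{(\nu)}(0)|\le A_\beta\,[G]_\beta^{1-\rho}\,\|G\|_2^{\rho}. \tag{2}
$$
Let $\ell_n=(\log n)/(2\beta+1)$ under (R), and $\ell_n=\log\log n$ under (S). Given a *factor* $a>0$, set
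$$
\delta_n(c)=\sigma\sqrt{\frac{2a\ell_n}{n}},\qquad
h_n(c)=\Big(\frac{\delta_n(c)}{L}\Big)^{2/(2\beta+1)},\qquad
r_n(c)=A_\beta L^{1-\rho}\delta_n(c)^\rho. \tag{3}
$$
Replacing the factor $1$ by $a$ is asymptotically the same as dividing the sample size by $a$.

**Tests.** Let $M_n=\log\log n$ and $U_n=[x-1/\log n,\,x+1/\log n]$. Enumerate the nonzero, continuous, compactly supported, piecewise linear functions with rational knots and values as $K_1,K_2,\dots$, in such a way that $K_i$ vanishes outside $[-i,i]$.

For each $i\le M_n$ and each dyadic scale $h=2^{-l}\in[1/n,\,e^{-\sqrt{\log n}}]$, form the vector with coordinates
$$
K_i\Big(\frac{t_k-x}{h}\Big)\ \text{ under (S)},\qquad
K_i\Big(\frac kN-\Big\lfloor\frac{nx}{N}\Big\rfloor\Big)\ \text{ under (R), where } N=2^{\lfloor\log_2n\rfloor}h .
$$
If this vector is nonzero, normalize it to a Euclidean unit vector $u$. Keep it only if $\max_k|u_k|\le1/\log n$. Put $\Lambda=\log(1/h)$ under (R) and $\Lambda=\log\log n$ under (S), and define
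$$
Z_n(u)=\sum_ku_kY_{n,k}\,\mathrm I_{\{|u_kY_{n,k}|\le\Lambda^{-1/2}\}},\qquad \langle u,g\rangle=\sum_ku_kg(t_{n,k}).
$$
Given a level $b=b_n(h)>0$, a function $g$ *passes the test* $u$ if
$$
|Z_n(u)-\langle u,g\rangle|\le\sigma\sqrt{2b\Lambda}. \tag{4}
$$

**The estimator.** Let $\mathcal C_n$ be a compact set of classes. A pair $(g,c')$, with $c'=(\beta',L')\in\mathcal C_n$ and $g$ defined on $U_n$, is *admissible* if:

- $[g]_{\beta',U_n}\le L'$;
- the derivatives of $g$ of orders $0,\dots,\lceil\beta'\rceil-1$ are bounded by $M_n$;
- $g$ passes all the tests.

Each admissible pair proposes the interval $\theta(g)\pm r_n(c')$. Conflicts are settled in favor of the larger bandwidth:
$$
\widehat\theta_n=\sup_{(g,c')}\ \min\Big\{\theta(g)-r_n(c'),\ \inf_{(\widetilde g,\widetilde c):\ h_n(\widetilde c)\ge h_n(c')}\big(\theta(\widetilde g)+r_n(\widetilde c)\big)\Big\}. \tag{5}
$$
The supremum and the infimum range over admissible pairs. We set $\widehat\theta_n=0$ if there is no such pair, and for small $n$. The sets $\mathcal C_n$ and the levels are specified in Appendix B. With those choices, (5) is a supremum of a Borel function over a Borel set, so it is universally measurable.

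## 3. Theoretical results

We work under the following assumptions.

$(\mathcal A_1)$ The errors $(\varepsilon_k)$ are independent and identically distributed, with mean zero and variance at most $\sigma^2$. The number $\sigma>0$ is known.

$(\mathcal A_2)$ The design is (R) or (S). Under (S), for every $\eta>0$, the ratio $\#\{k\le n:t_k\in I\}/(n|I|)$ tends to $1$ uniformly over the intervals $I\subset[0,1]$ of length at least $n^{-1+\eta}$.

The van der Corput sequence satisfies $(\mathcal A_2)$, and so does almost every realization of an independent uniform sequence.

We say that the factor $a$ is *attainable* on a family $\mathcal C$ of classes if a single estimator satisfies
$$
\limsup_{n\to\infty}\frac{|\widehat\theta_n-\theta(f)|}{r_n(c)}\le1\qquad\text{a.s.} \tag{6}
$$
for every $c\in\mathcal C$, every $f\in\Sigma(c)$ and every error law obeying $(\mathcal A_1)$.

The first theorem concerns a known class.

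**Theorem 3.1.** *Assume $(\mathcal A_1)$ and $(\mathcal A_2)$. Let $c=(\beta,L)$ with $\beta>\nu$ and $L>0$.*

1. *Every $a>1$ is attainable on $\{c\}$.*
2. *Let $a<1$ and let the errors be $\mathcal N(0,\sigma^2)$. For every estimator there is a function $f$ with $[f]_{\beta,[0,1]}\le L$ for which the inequality in (6) fails with positive probability.*

*Consequently, with the supremum taken over $f\in\Sigma(c)$ and over the error laws,*
$$
\inf_{\widehat\theta}\ \sup\ \operatorname{ess\,sup}\ \limsup_{n\to\infty}\Big(\frac n{\ell_n}\Big)^{\rho/2}|\widehat\theta_n-\theta(f)|=A_\beta L^{1-\rho}(2\sigma^2)^{\rho/2}.
$$

*Proof.* See Appendix B for part 1 and Appendix C for part 2. □

**Remark.** Under (R), this value has the same expression as the minimax risk in the uniform norm [9, 16], although it concerns one point.

For $\beta=2$ and $\nu=1$, the optimal rate under (R) is $(\log n/n)^{1/5}$. The iterated logarithm bound (A.18) of [2] therefore cannot hold. Combined with the bias bounds of that paper and the bandwidth $n^{-1/5}$, it would give the faster rate $n^{-1/5}\sqrt{\log\log n}$. The reason is that the window of errors in use is centered at $nx$ and moves with $n$.

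We now turn to adaptation. If $\beta$ is not an integer, an infinitely differentiable function belongs to $\Sigma(\beta,L)$ for every $L>0$. Hence an estimator that attains some factor on $\{\beta\}\times(0,\infty)$ satisfies
$$
|\widehat\theta_n-\theta(f)|=o\big(r_n(\beta,1)\big)\quad\text{a.s.}\qquad\text{for every } f\in C^\infty[0,1]. \tag{7}
$$
Our lower bounds need only this weak form of adaptivity.

**Theorem 3.2.** *Assume $(\mathcal A_1)$ and design (R).*

1. *Every $a>4$ is attainable on the family of all $(\beta,L)$ with $\beta>\nu$ non-integer and $L>0$.*
2. *Let $a<4$, let $\beta>\nu$ be non-integer, let $L>0$, and let the errors be $\mathcal N(0,\sigma^2)$. For every estimator satisfying (7), there is a function $f$ with $[f]_{\beta,[0,1]}\le L$ for which the inequality in (6) fails with positive probability.*

*Proof.* The two parts are established in Appendices B and C respectively. □

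Recall that the packing dimension $\dim_PB$ is the infimum of the numbers $D$ such that $B$ can be covered by countably many bounded sets of upper box dimension at most $D$. Our main result is the following.

**Theorem 3.3.** *Assume $(\mathcal A_1)$, $(\mathcal A_2)$ and design (S). Let $B$ be a nonempty countable union of compact subsets of $(\nu,\infty)\setminus\mathbb N$.*

1. *Every $a>1+\dim_PB$ is attainable on $B\times(0,\infty)$.*
2. *Let $a<1+\dim_PB$, let $L>0$, and let the errors be $\mathcal N(0,\sigma^2)$. Consider any estimator satisfying (7) for all $\beta\in B$. There are $\beta\in B$ and $f$ with $[f]_{\beta,[0,1]}\le L$ for which the inequality in (6), with $c=(\beta,L)$, fails with positive probability.*

*In particular, the critical factor on $B\times(0,\infty)$ is $1+\dim_PB$.*

*Proof.* Appendix B gives the upper bound and Appendix C the lower bound. □

**Remark.** The factor $4$ has a simple origin. The threshold must exceed the noise, and a feature of $f$ is certain to be seen only if it exceeds the threshold by the noise level once more.

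Under (S), this second margin is not needed. A feature that recurs has already been resolved at coarser scales, so the estimator expects it. Features that do not recur are so rare that the noise accompanying them is negligible. Only the threshold remains, and it reflects about $\log n$ sample sizes and $(\log n)^{\dim_PB}$ bandwidths.

## 4. Examples and limitations

For $\nu=0$ and $\beta\le1$, the extremal function in (2) has the form $(H-|t|^\beta)_+$, which gives
$$
A_\beta=\Big(\frac{(\beta+1)(2\beta+1)}{4\beta^2}\Big)^{\beta/(2\beta+1)}.
$$
For an $L$-Lipschitz function, the optimal almost sure error is therefore $(L\sigma^2\log n/n)^{1/3}$ under (R). Under (S) it is $(3L\sigma^2\log\log n/n)^{1/3}$.

The critical factors, valid for every $\nu$, are as follows.

| What is known | (R) | (S) |
|---|---|---|
| $\beta$ and $L$ | $1$ | $1$ |
| $\beta$ lies in a countable set of non-integers | $4$ | $1$ |
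| $\beta$ lies in a compact set of non-integers of packing dimension $D$ | $4$ | $1+D$ |
| $\beta$ is any non-integer larger than $\nu$ | $4$ | $2$ |

We do not decide whether the critical factors are themselves attainable. Integer exponents are covered by Theorem 3.1 but not by the two adaptation theorems. The estimator (5) is designed to establish the limits, and we make no claim about its computational cost or its behavior on finite samples.

## Appendix A. The optimal recovery constant

**Lemma A.1.** *Let $\beta>\nu$.*

(a) *If $[f]_{\beta,[0,1]}\le L$, then $f$ is a limit in $C^m[0,1]$ of functions $f_0\in C^\infty$ such that $[f_0]_\beta<L$ and $f_0^{(m)}$ is constant near $x$.*

(b) *We have $0<A_\beta<\infty$. For each $\epsilon>0$, there is $\psi\in C_c^\infty(\mathbb R)$ with $\psi^{(m)}$ constant near $0$ and*
$$
[\psi]_\beta<1,\qquad \|\psi\|_2<1,\qquad \psi^{(\nu)}(0)>(1-\epsilon)A_\beta .
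$$

(c) *The map $\beta\mapsto A_\beta$ is continuous at non-integer points.*

*Proof.* Let $G$ be a function on $\mathbb R$ with $[G]_\beta<\infty$. Compose $G^{(m)}$ with the $1$-Lipschitz map $t\mapsto\operatorname{sgn}(t)(|t|-2\eta)_+$, and convolve the result with a smooth probability density supported in $[-\eta,\eta]$. Then integrate $m$ times, keeping the lower derivatives of $G$ at $0$.

The resulting function $G_\eta$ is smooth and satisfies $[G_\eta]_\beta\le[G]_\beta$. Its $m$th derivative is constant near $0$, and $G_\eta\to G$ in $C^m_{\rm loc}$ as $\eta\to0$. To obtain (a), extend $f^{(m)}$ by constants, apply this construction at $x$, and multiply by a number slightly below $1$.

Now suppose that $[G]_\beta\le1$ and $\|G\|_2\le1$. Taylor's formula and the equivalence of norms on polynomials bound $G,\dots,G^{(m)}$ uniformly, by a constant depending only on $m$. Thus $A_\beta<\infty$, and positivity is clear.

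Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi=1$ near $0$. For $\eta$ small depending on $R$, Leibniz's formula gives $[\chi(\cdot/R)G_\eta]_\beta\le1+O(R^{-\gamma})$. As $\eta\to0$, the $L^2$ norm of this product tends to a limit that is at most $1$, and its $\nu$th derivative at $0$ tends to $G^{(\nu)}(0)$. Taking $R$ large and multiplying by a number slightly below $1$ proves (b).

For (c), the uniform bounds above, the Arzelà–Ascoli theorem and Fatou's lemma give upper semicontinuity. Next let $g$ be smooth on $[0,1]$, or smooth and compactly supported on $\mathbb R$. Then $\beta\mapsto[g]_\beta$ is a finite supremum-valued convex function on $(m,m+1)$, being a pointwise supremum of exponentials. It is therefore continuous there. Applying this to the function $\psi$ of (b) gives lower semicontinuity. □

## Appendix B. Proof of the upper bounds

### B.1. Tuning

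Under (S), we compute (5) only at the times $n_j=\lfloor q^j\rfloor$, and keep it unchanged between them. This multiplies the factor by at most $q$. Since $q>1$ is arbitrary and the conditions on $a$ are strict, it suffices to prove (6) along $(n_j)$.

For Theorem 3.1, take $\mathcal C_n=\{c\}$. For Theorems 3.2 and 3.3, take $\mathcal C_n=B_n\times[1/M_n,M_n]$. Here the $B_n$ are increasing compact subsets of $(\nu,\infty)\setminus\mathbb N$ whose union contains all the exponents under consideration. We let them grow so slowly that $\beta'\le M_n$ and $A_{\beta'}\le M_n$ on $B_n$.

For Theorem 3.3, choose $D$ with $\dim_PB<D<a-1$. The set $B$ is covered by countably many compact subsets of $(\nu,\infty)\setminus\mathbb N$ of upper box dimension less than $D$. We may therefore also require that $B_n$ be covered by at most $(\log n)^D$ intervals of length $1/\log n$.

Let $\bar h_n(c')$ be the dyadic number in $(h_n(c')/2,\,h_n(c')]$. The levels are chosen as follows.

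- Under (R), $b=a$ for Theorem 3.1 and $b=a/4$ for Theorem 3.2. In both cases $b>1$.
- Under (S), $b=a$ at the *sharp* scales $\bar h_n(c')$, $c'\in\mathcal C_n$, and $b=3$ at all other scales.

For Theorem 3.1 there is one sharp scale. For Theorem 3.3 there are $O((\log n)^D\log M_n)$ of them. Indeed, $\log h_n(c')$ varies by $O(\log M_n)$ when $\beta'$ ranges over an interval of length $1/\log n$ and $L'$ over $[1/M_n,M_n]$.

From now on we fix a class $c=(\beta,L)$ of the family under study, a function $f\in\Sigma(c)$, and the error law.

### B.2. The true function passes the tests

**Lemma B.1.** *Fix $b>0$. For large $n$ and each test $u$ of time $n$, the function $f$ satisfies (4) outside an event of probability at most $2e^{-(b-o(1))\Lambda}$. This event depends only on $u$, $\Lambda$ and the errors, and the term $o(1)$ is uniform over the tests.*

*Proof.* Put $w=\sqrt\Lambda\,u$, so that $\max_k|w_k|\le(\log n)^{-1/2}$. For large $n$ we have $|w_kf(t_{n,k})|\le1/2$ for all $k$. Let $\phi(y)=y$ if $|y|\le1/2$, and $\phi(y)=2$ otherwise. Comparing term by term,
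$$
\pm\sqrt\Lambda\,\big(Z_n(u)-\langle u,f\rangle\big)\le\sum_k\phi(\pm w_k\varepsilon_k).
$$
For fixed $s>0$, the function $e^{s\phi(y)}-1-sy$ is equivalent to $s^2y^2/2$ at $0$, and its absolute value is at most a constant times $y^2$. By dominated convergence,
$$
\mathbb E\,e^{s\phi(y\varepsilon_1)}\le1+\tfrac12s^2y^2\big(\sigma^2+o(1)\big)\qquad\text{as } y\to0 .
$$
Since $\sum_kw_k^2=\Lambda$, Chernoff's bound with $s=\sqrt{2b}/\sigma$ proves the lemma. □

Under (R), consider the times $2^p\le n<2^{p+1}$. For given $i$ and $h$, the vector $u$ depends on $n$ only through $\lfloor nx/N\rfloor$, which takes $O(1/h)$ values. The probability that $f$ fails some test at one of these times is therefore at most
$$
C\log p\sum_hh^{\,b-1-o(1)},
$$
where $h$ is dyadic and $h\le e^{-\sqrt{p\log2}}$. This bound is summable in $p$.

Under (S), the failure probability at time $n_j$ is at most $j^{D-a+o(1)}+j^{-2+o(1)}$, with $D=0$ for Theorem 3.1. This is summable in $j$.

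Thus, almost surely, the pair $(f,c)$ is admissible at all large times under consideration. At such a time, define
$$
\Delta_n=\sup\big\{|\theta(g)-\theta(f)|-r_n(c'):\ (g,c')\text{ admissible},\ h_n(c')\ge h_n(c)\big\}.
$$
We claim that
$$
|\widehat\theta_n-\theta(f)|\le\max\{r_n(c),\Delta_n\}. \tag{B.1}
$$
Consider a term of the supremum in (5). If $h_n(c')\le h_n(c)$, the term is at most $\theta(f)+r_n(c)$, because $(f,c)$ enters the infimum. Otherwise it is at most $\theta(f)+\Delta_n$. Conversely, the term indexed by $(f,c)$ is at least $\theta(f)-\max\{r_n(c),\Delta_n\}$. This proves (B.1).

It remains to show that $\limsup\Delta_n/r_n(c)\le1$.

### B.3. Rescaling

Define
$$
T_ng(s)=\frac{g(x+h_n(c)s)}{Lh_n(c)^\beta},\qquad
\lambda_n(c')=\Big(\frac{h_n(c)}{h_n(c')}\Big)^{\beta+1/2}.
$$
Then $(T_ng)^{(\nu)}(0)=A_\beta\,\theta(g)/r_n(c)$. Write $G^\circ$ for $G$ minus its Taylor polynomial of degree $m$ at $0$. Convergence and compactness of functions refer to $C^m_{\rm loc}(\mathbb R)$, and the domains of the rescaled functions exhaust $\mathbb R$.

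**Lemma B.2.** *Let $n\to\infty$ along a sequence, and let $n'\le n$ satisfy $\log n'\sim\log n$. Let $(g_n,c_n)$ be admissible at time $n$, with $\lambda_{n'}(c_n)\to\lambda<\infty$.*

(a) *We have $r_{n'}(c_n)/r_{n'}(c)\to\lambda^{1-\rho}$.*

(b) *The sequence $(T_{n'}g_n)^\circ$ is relatively compact, and its limit points $G$ satisfy $[G]_\beta\le\lambda$.*

(c) *Suppose also that $|\langle u,f-g_n\rangle|\le(\kappa+o(1))\sqrt n\,\delta_{n'}(c)$ for all tests of time $n$ at the scale $\bar h_{n'}(c)$. Then $T_{n'}(f-g_n)$ is relatively compact, and its limit points $H$ satisfy $\|H\|_2\le\kappa$.*

*Proof.* Parts (a) and (b) are immediate when $\mathcal C_n=\{c\}$. Otherwise $\beta$ is not an integer. Write $c_n=(\beta_n,L_n)$ and $h=h_{n'}(c)$. By (3),
$$
\frac{r_{n'}(c_n)}{r_{n'}(c)}=\frac{A_{\beta_n}\delta_{n'}(c_n)}{A_\beta\,\delta_{n'}(c)}\,\lambda_{n'}(c_n)^{1-\rho},
\qquad
\log\frac1{h_{n'}(c_n)}=\frac{\log n}{2\beta_n+1}+o(\log n).
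$$
Since $\lambda<\infty$, it suffices to treat subsequences along which $\beta_n$ has a limit in $[\beta,\infty]$.

Suppose this limit exceeds $\beta$. Then $\lambda_{n'}(c_n)$ is at most a negative power of $n$, while the first factor above is $O(M_n)$. So (a) holds, with $\lambda=0$. Admissibility also gives
$$
[T_{n'}g_n]_{\beta,[-R,R]}=O\big(M_nh^{\min(\beta_n,\,m+1)-\beta}\big)\longrightarrow0
$$
for every $R$, which proves (b).

Suppose instead that $\beta_n\to\beta$. Then (a) follows from Lemma A.1(c). Moreover,
$$
[T_{n'}g_n]_{\beta_n}\le\Big(\frac h{h_{n'}(c_n)}\Big)^{\beta_n+1/2}\frac{\delta_{n'}(c_n)}{\delta_{n'}(c)}\longrightarrow\lambda,
$$
and (b) follows from the Arzelà–Ascoli theorem.

We now prove (c). In both designs, the tests in question are proportional to $K_i((t_{n,k}-x_n)/\widetilde h_n)$, where $h/4\le\widetilde h_n\le h$ and $|x_n-x|\le h$. Pass to a subsequence along which $\widetilde h_n/h\to\zeta$ and $(x_n-x)/h\to\xi$, and put $\widetilde K_i(s)=K_i((s-\xi)/\zeta)$. For fixed $i$, the test is kept for large $n$, because $\max_k|u_k|=O((nh)^{-1/2})$.

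By $(\mathcal A_2)$ and the identity $Lh^{\beta+1/2}=\delta_{n'}(c)$, whenever $T_{n'}\varphi_n\to H$ we have
$$
\frac{\langle u,\varphi_n\rangle}{\sqrt n\,\delta_{n'}(c)}\longrightarrow\frac1{\|\widetilde K_i\|_2}\int\widetilde K_iH. \tag{B.2}
$$
Let $H_n=T_{n'}(f-g_n)$. By (b), the sequence $H_n^\circ$ is relatively compact. Suppose the Taylor polynomials of $H_n$ were unbounded. Dividing by their norms and applying (B.2) would then produce a nonzero polynomial orthogonal to every $\widetilde K_i$, which is impossible.

Hence $(H_n)$ is relatively compact. For a limit point $H$, (B.2) gives $|\int\widetilde K_iH|\le\kappa\|\widetilde K_i\|_2$ for all $i$. By density on each bounded interval, $\|H\|_2\le\kappa$. □

Choose a subsequence along which $\Delta_n/r_n(c)$ tends to its upper limit. Choose pairs $(g_n,c_n)$ attaining $\Delta_n$ up to $o(r_n(c))$. Both $f$ and $g_n$ pass the tests, and $\Lambda\sim\ell_n$ at the scale $\bar h_n(c)$. By Lemma B.2 with $n'=n$, we may assume that
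$$
\lambda_n(c_n)\to\lambda\in[0,1],\qquad (T_nf)^\circ\to F,\qquad T_n(f-g_n)\to H,
$$
where, with $b$ the level at that scale,
$$
[F]_\beta\le1,\qquad [H]_\beta\le[F]_\beta+\lambda,\qquad \|H\|_2\le2\sqrt{b/a}.
$$
The upper limit of $\Delta_n/r_n(c)$ equals $|H^{(\nu)}(0)|/A_\beta-\lambda^{1-\rho}$. By (2), it is at most $1$ in each of the following two situations.

**(I)** $\|H\|_2\le1$. Then $|H^{(\nu)}(0)|/A_\beta\le(1+\lambda)^{1-\rho}\le1+\lambda^{1-\rho}$.

**(II)** $\|H\|_2\le2$ and $[F]_\beta\le\lambda$. Then $|H^{(\nu)}(0)|/A_\beta\le2\lambda^{1-\rho}\le1+\lambda^{1-\rho}$.

For Theorem 3.1 we have $b=a$ and $\lambda=1$, so (II) holds. For Theorem 3.2 we have $b=a/4$, so (I) holds. This proves part 1 of both theorems.

### B.4. Recurrence and the proof of Theorem 3.3, part 1

Now the design is (S), and $b=a$ at the scale $\bar h_n(c)$. We show that each time $n_j$ leads either to (I) or to (II).

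For large $n$, the estimator uses only the data in $U_n$. We may therefore modify $f$ away from $x$ and assume that $[f]_{\beta,\mathbb R}\le L$. The functions $F_j=(T_{n_j}f)^\circ$ then belong to the compact metrizable set
$$
\mathcal K=\{F:\ F=F^\circ,\ [F]_\beta\le1\}.
$$
Let $d$ be a metric on $\mathcal K$. Choose $\eta_j\downarrow0$ so slowly that, for large $J$, the set $\mathcal K$ is covered by at most $\log J$ sets of diameter at most $\eta_{2J}$.

Call $j$ *recurrent* if there is an index $i$ such that
$$
j-\frac j{\log j}\le i\le j-\log j\qquad\text{and}\qquad d(F_i,F_j)\le\eta_j. \tag{B.3}
$$
Otherwise call $j$ *new*. This classification is deterministic.

**New indices.** Split $[J,2J]$ into $O(\log J)$ intervals of length at most $J/\log J$. Suppose two new indices lie in the same interval, and their functions lie in the same covering set. Then they are less than $\log(2J)$ apart, since otherwise the larger one would be recurrent. Hence $[J,2J]$ contains $O(\log^3J)$ new indices.

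Apply Lemma B.1, with an arbitrary level $\epsilon>0$, to the $O(\log J)$ tests at the scale $\bar h_{n_j}(c)$ for each of these indices. The total failure probability is $J^{-\epsilon+o(1)}$, which is summable over dyadic $J$. Therefore, almost surely, along the new indices,
$$
\max_u|Z_{n_j}(u)-\langle u,f\rangle|=o\big(\sqrt{\ell_{n_j}}\big),
$$
where the maximum is over the tests at that scale.

If our subsequence contains infinitely many new indices, Lemma B.2(c) applies along them with $\kappa=1$. This gives (I).

**Recurrent indices.** Otherwise, for $n=n_j$ in the subsequence, take $i$ as in (B.3) and put $n'=n_i$. Under (S), $\delta_n$ does not depend on the class, and
$$
\delta_n=o(\delta_{n'}),\qquad \delta_{n'}=\delta_n^{1-\tau}\quad\text{with }\tau=O(1/\log j).
$$
Put $\pi_n=(2\beta+1)/(2\beta_n+1)$, which is bounded. Since $\lambda_{n'}(c_n)=\delta_{n'}^{1-\pi_n}L_n^{\pi_n}/L$, we obtain
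$$
\lambda_{n'}(c_n)=\lambda_n(c_n)^{1-\tau}\big(L_n^{\pi_n}/L\big)^\tau\longrightarrow\lambda .
$$
Here we used $|\log L_n|\le\log M_n=O(\log\log j)$.

Both $f$ and $g_n$ pass the tests of time $n$ at the coarser scale $\bar h_{n'}(c)$. For those tests,
$$
|\langle u,f-g_n\rangle|=O(\sqrt n\,\delta_n)=o(\sqrt n\,\delta_{n'}).
$$
Lemma B.2(c) with $\kappa=0$ shows that $T_{n'}(f-g_n)\to0$. By (B.3), $F_i$ has the same limit $F$ as $F_j$. Hence $(T_{n'}g_n)^\circ\to F$, and Lemma B.2(b) gives $[F]_\beta\le\lambda$. This is (II), and the proof is complete. □

## Appendix C. Proof of the lower bounds

The errors are now $\mathcal N(0,\sigma^2)$. We write $\overline\Phi$ for the standard normal tail function and $|v|$ for the Euclidean norm. In each case we suppose that an estimator contradicts the theorem.

### C.1. A uniform statement from Baire's theorem

For Theorems 3.1 and 3.2, put $B'=\{\beta\}$, and let $a_*=1$ and $a_*=4$ respectively.

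For Theorem 3.3, choose $a_*=1+D$ with $a<a_*<1+\dim_PB$. Packing dimension is countably stable, so $B$ contains a nonempty compact subset of some interval $(m,m+1)$ with packing dimension greater than $D$. Delete from this subset every open interval with rational endpoints that meets it in a set of packing dimension at most $D$. What remains is a nonempty compact set $B'$. Every nonempty relatively open subset of $B'$ has packing dimension, and hence upper box dimension, greater than $D$.

Fix $a<a_1<a_2<a_*$. In this appendix, $r_n(\beta)$ denotes $r_n(\beta,L)$ computed with the factor $a_1$, and $h_n(\beta)$ denotes $h_n(\beta,L)$ computed with the factor $a_2$.

The set
$$
X=\{(\beta,f)\in B'\times C^m[0,1]:\ [f]_\beta\le L\}
$$
is a complete metric space. By supposition, it is the union of the sets
$$
X_N=\Big\{(\beta,f)\in X:\ \mathbb P_f\big(|\widehat\theta_n-\theta(f)|\le r_n(\beta)\text{ for all }n\ge N\big)\ge0.99\Big\}.
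$$

These sets are closed. Indeed, the error vector has a density, so continuity of translations in $L^1_{\rm loc}$ shows that each $\widehat\theta_n$ depends continuously on $f$ in probability. Also, $r_n(\beta)$ is continuous on $B'$. The probability of finitely many of the above inequalities is therefore upper semicontinuous on $X$, and so is the decreasing limit of these probabilities.

By Baire's theorem, some $X_N$ contains a nonempty open subset $V$ of $X$. By Lemma A.1(a), $V$ contains a point $(\beta_0,f_0)$ such that $f_0$ is smooth, $[f_0]_{\beta_0}<L$, and $f_0^{(m)}$ is constant near $x$.

Take $\psi$ from Lemma A.1(b) at $\beta_0$, sufficiently close to extremal, and define
$$
\psi_{n,\beta}(t)=L\,h_n(\beta)^\beta\,\psi\Big(\frac{t-x}{h_n(\beta)}\Big).
$$
Since $a_2>a_1$, there are $\epsilon>0$, a constant $C$ and a neighborhood $B''$ of $\beta_0$ in $B'$ such that, uniformly over $\beta\in B''$,
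$$
(1+\epsilon)r_n(\beta)\le\theta(\psi_{n,\beta})\le Cr_n(\beta). \tag{C.1}
$$
Since $\|\psi\|_2<1$, assumption $(\mathcal A_2)$ gives, for large $n$ and $\log n'\sim\log n$,
$$
\sum_{k\le n'}\psi_{n,\beta}(t_{n',k})^2\le2a_2\sigma^2\ell_n\,\frac{n'}n. \tag{C.2}
$$
After shrinking $B''$, the seminorms $[f_0]_\beta$ and $L[\psi]_\beta$ stay below a constant smaller than $L$ on $B''$.

Suppose that $P^{(m)}$ is constant on $[x-\eta,x+\eta]$, and that $\psi_{n,\beta}$ is supported in $[x-\eta/2,x+\eta/2]$. Then
$$
[P\pm\psi_{n,\beta}]_\beta\le\max\Big\{L[\psi]_\beta,\ [P]_\beta+C\big(h_n(\beta)/\eta\big)^\gamma\Big\}. \tag{C.3}
$$
To see this, consider two points. If both lie in the first interval, only $\psi_{n,\beta}$ contributes. If both lie outside the second, only $P$ contributes. Otherwise they are at least $\eta/2$ apart, and we use $\|\psi_{n,\beta}^{(m)}\|_\infty=O(h_n(\beta)^\gamma)$.

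It follows that $(\beta,f_0\pm\psi_{n,\beta})\in V$ for all $\beta\in B''$ and all large $n$.

### C.2. The regular design

The next lemma shows that decisions based on a common noise cannot confine their mistakes to one small event.

**Lemma C.1.** *Let $\varepsilon$ be a finite vector of independent $\mathcal N(0,\sigma^2)$ variables. Let $v_1,\dots,v_M$ have disjoint supports, and put $\alpha_i=2\overline\Phi(|v_i|/(2\sigma))$. Suppose that $E_0$ and $E_1$ are measurable sets such that $z\in E_1$ implies $z+v_i\notin E_0$ for every $i$. Then*
$$
\mathbb P(\varepsilon\in E_1)\le\exp\Big(-\sum_i\alpha_i\Big)+\sqrt{3\,\mathbb P(\varepsilon\notin E_0)}.
$$

*Proof.* Let $p$ be the density of $\varepsilon$, and set
$$
\phi_i^\pm(z)=\min\Big\{1,\frac{p(z\pm v_i)}{p(z)}\Big\},\qquad \Pi_i=\prod_{l<i}(1-\phi_l^+).
$$
The functions $\phi_i^\pm$ depend only on the coordinates in the support of $v_i$, and both have mean $\alpha_i$. Moreover,
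$$
1=\Pi_{M+1}+\sum_i\Pi_i\phi_i^+ .
$$
The translation $z\mapsto z+v_i$ leaves $\Pi_i$ unchanged, and it carries the measure $\phi_i^+p\,dz$ to $\phi_i^-p\,dz$. Therefore
$$
\mathbb P(\varepsilon\in E_1)\le\prod_i(1-\alpha_i)+\mathbb E\big[W\,\mathrm I_{\{\varepsilon\notin E_0\}}\big],\qquad W=\sum_i\Pi_i\phi_i^- .
$$

Define $W_{M+1}=0$ and $W_i=\phi_i^-+(1-\phi_i^+)W_{i+1}$, so that $W=W_1$. By independence,
$$
\mathbb EW_i=\alpha_i+(1-\alpha_i)\mathbb EW_{i+1},\qquad
\mathbb EW_i^2\le\alpha_i+2\alpha_i\mathbb EW_{i+1}+(1-\alpha_i)\mathbb EW_{i+1}^2 .
$$
Backward induction gives $\mathbb EW_i\le1$ and $\mathbb EW_i^2\le3$. The Cauchy–Schwarz inequality completes the proof. □

Assume (R). Let $n$ be large, write $h=h_n(\beta)$, and let $\psi$ be supported in $[-R,R]$. Consider the times
$$
n_i=n+i\lceil5Rnh/x\rceil,\qquad 1\le i\le M=\Big\lfloor\frac1{h\log n}\Big\rfloor .
$$
Then $n_i\sim n$ uniformly in $i$, and $\log M\sim\ell_n$. The windows $\{k:|k/n_i-x|\le Rh\}$ are disjoint, since their centers are at least $5Rnh$ apart and their half-widths are at most $2Rnh$.

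Put $f_+=f_0+\psi_{n,\beta}$. Let $f_-=f_0-\psi_{n,\beta}$ for Theorem 3.1, and $f_-=f_0$ for Theorem 3.2. Define two sets of error vectors.

- $E_1$ is the set on which, under $f_+$, the estimation error is at most $r_{n_i}(\beta)$ at every time $n_i$.
- For Theorem 3.1, $E_0$ is defined in the same way with $f_-$. For Theorem 3.2, $E_0$ is the set on which, under $f_0$, the error is at most $\epsilon r_n(\beta)/2$ at every time $n_i$.

Both sets have probability at least $0.99$ for large $n$, by the choice of $V$ and, for Theorem 3.2, by (7).

Let $v_i$ have coordinates $(f_+-f_-)(k/n_i)$ for $k\le n_i$, and zero coordinates beyond. At time $n_i$, the function $f_+$ with errors $z$ produces the same data as $f_-$ with errors $z+v_i$. By (C.1), $z\in E_1$ therefore implies $z+v_i\notin E_0$.

By (C.2), we have $|v_i|^2\le(8a_2/a_*+o(1))\sigma^2\ell_n$ in both cases. Hence
$$
\sum_i\alpha_i\ge\exp\Big(\big(1-a_2/a_*-o(1)\big)\ell_n\Big)\longrightarrow\infty .
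$$
Lemma C.1 yields $0.99\le o(1)+\sqrt{0.03}$, which is false. This proves part 2 of Theorem 3.2, and part 2 of Theorem 3.1 under (R). □

### C.3. The sequential design with a known class

Assume (S). In the rest of the paper, $n_j=\lfloor\exp(j\log^2j)\rfloor$, so that $\ell_{n_j}\sim\log j$. By (C.2), uniformly over $\beta\in B''$,
$$
\sum_{k\le n_{j-1}}\psi_{n_j,\beta}(t_k)^2\longrightarrow0,\qquad
\sum_{k\le n_j}\psi_{n_j,\beta}(t_k)^2\le(2a_2+o(1))\sigma^2\log j. \tag{C.4}
$$

For Theorem 3.1, let $(s_j)_{j\ge J}$ be independent uniform signs, independent of the errors. Put
$$
f_s=f_0+\sum_{j\ge J}s_j\psi_{n_j,\beta},\qquad \vartheta_j=\theta(\psi_{n_j,\beta}).
$$
The partial sum up to $j$ has a constant $m$th derivative on a neighborhood of $x$ whose radius is proportional to $h_{n_j}(\beta)$. The series $\sum_j(h_{n_{j+1}}(\beta)/h_{n_j}(\beta))^\gamma$ converges. Repeated use of (C.3) therefore gives $(\beta,f_s)\in V$ for all $s$, once $J$ is large.

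Let $\widehat s_j$ be the sign of
$$
\widehat\theta_{n_j}-\theta(f_0)-\sum_{J\le i<j}s_i\vartheta_i ,
$$
and let $\mathcal G_j$ be the event that $\widehat s_i=s_i$ for $J\le i\le j$. Since $\sum_{i>j}\vartheta_i=o(\vartheta_j)$, (C.1) implies that $\mathbb P(\mathcal G_j\mid s)\ge0.99$ for all $j$ and $s$, provided $J$ is large.

Fix $j>J$ and all the signs except $s_j$. Let $P_\pm$ be the laws of the first $n_j$ observations when $s_j=\pm1$. The event $\mathcal G_{j-1}$ depends only on the first $n_{j-1}$ observations. By (C.4), the two laws of those observations are at total variation distance $o(1)$. The remaining observations are independent of them, and the minimum of their two densities has integral at least $j^{-a_2-o(1)}$. Hence
$$
P_+(\mathcal G_{j-1},\,\widehat s_j\ne1)+P_-(\mathcal G_{j-1},\,\widehat s_j\ne-1)
\ge\int_{\mathcal G_{j-1}}\min(dP_+,dP_-)\ge j^{-a_2-o(1)} .
$$
Averaging over the signs gives $\mathbb P(\mathcal G_{j-1}\setminus\mathcal G_j)\ge j^{-a_2-o(1)}$. These events are disjoint and $a_2<1$, so their probabilities would have an infinite sum. This contradiction completes the proof of Theorem 3.1. □

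### C.4. The sequential design with an unknown class

The upper box dimension of $B''$ exceeds $D$. For arbitrarily large integers $J$, there is therefore a nonempty set $B_J\subset B''$ of at least $J^D$ points that are mutually at least $1/J$ apart.

For $J<j\le2J$ and $\beta\in B_J$, and with $C$ as in (C.1), define the event
$$
E_{j,\beta}=\big\{\epsilon\,r_{n_j}(\beta)\le|\widehat\theta_{n_j}-\theta(f_0)|\le(C+1)\,r_{n_j}(\beta)\big\}.
$$
It has probability at least $0.99$ under $f_0+\psi_{n_j,\beta}$.

The derivative of $\rho$ with respect to $\beta$ is bounded below on $[m,m+1]$ by a positive constant. Also, $A_\beta L^{1-\rho}$ is bounded above and away from zero on $B'$. For distinct points of $B_J$, the values of $\log r_{n_j}(\beta)$ thus differ by at least a constant times $\log^2J$. Consequently, for large $J$ and fixed $j$, the events $E_{j,\beta}$ are disjoint.

Let $\mathcal G_j$ now be the event that
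$$
|\widehat\theta_{n_i}-\theta(f_0)|<\epsilon\min_{\beta\in B'}r_{n_i}(\beta)\qquad\text{for all }J\le i\le j .
$$
The minimum is at least a constant times $r_{n_i}(\max B')$. By (7), we have $\mathbb P_{f_0}(\mathcal G_{2J})\ge0.99$ for large $J$. Since $E_{j,\beta}$ is incompatible with $\mathcal G_j$, the events $\mathcal G_{j-1}\cap E_{j,\beta}$ are disjoint as both $j$ and $\beta$ vary.

By the first part of (C.4), the event $\mathcal G_{j-1}\cap E_{j,\beta}$ has probability at least $0.98-o(1)>1/2$ under $f_0+\psi_{n_j,\beta}$. By the Neyman–Pearson lemma, an event of probability at least $1/2$ under a Gaussian shift $v$ has probability at least $\overline\Phi(|v|/\sigma)$ without the shift. The second part of (C.4) then gives
$$
\mathbb P_{f_0}(\mathcal G_{j-1}\cap E_{j,\beta})\ge J^{-a_2-o(1)},
$$
uniformly in $j$ and $\beta$. Summing over the disjoint events,
$$
1\ge J^{\,1+D-a_2-o(1)} .
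$$
This is impossible for large $J$, because $a_2<1+D$. Theorem 3.3 follows. □
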